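# Short Proofs of Anytime and Linear Convergence for Discount-Based Average-Reward Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Anonymous (2026) proved two guarantees for average-reward optimization in finite unichain Markov decision processes: an anytime $O(1/n)$ bound for Discount-Guided Policy Gradient and a geometric bound for Blackwell Policy Mirror Ascent. We give short, self-contained proofs of both, for the same algorithms and hypotheses and with smaller constants. One projection inequality handles both kinds of gradient update. One determinant identity writes every policy as a mixture of deterministic policies, which yields local gradient domination and bounds the average-reward gap by twice the discounted gap at discounts near one. No convergence theorem or Blackwell threshold theorem is invoked.

## 1 Introduction

The average-reward policy gradient gives no weight to transient states, so gradient ascent can stop at a suboptimal policy. Discounting gives every state positive weight, at the price of changing the objective. Anonymous (2026), which we call the *source paper*, resolves this tension in two ways. Discount-Guided Policy Gradient (DGPG) interleaves discounted and average-reward steps. Blackwell Policy Mirror Ascent (BPMA) works at one discount very close to one.

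The original proofs, which are the only ones we know, have many parts. The analysis of DGPG uses a resolvent decomposition, an open cover of the optimal set, the convergence theorem of Liu et al. (2025) for discounted steps, and a separate recursion for average-reward steps. The analysis of BPMA uses the Blackwell threshold of Grand-Clément & Petrik (2023), a rounding argument, and the convergence theorem of Xiao (2022).

Our first observation is that the two phases of DGPG need only one estimate. A projected step gains at least a constant times the square of the available linear gain, capped at one. Applied at a single state, this estimate controls a discounted step. Applied to the whole policy, it controls an average-reward step.

Our second observation is that the remaining questions reduce to the finitely many deterministic policies. One matrix represents both objectives, and its determinant gives explicit weights that express any policy as a mixture of deterministic ones. A near-optimal policy puts most of its weight on optimal policies, which gives gradient domination. The weights barely change as the discount tends to one, which gives a multiplicative comparison of gaps.

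**Contributions.** We prove Theorems 1 and 2 of the source paper in full, using only textbook facts.

- **Explicit regularity.** Gradient domination holds whenever the gap is at most $\delta/2$, where $\delta$ is the smallest positive gap of a deterministic policy (Lemma 3).
- **One argument for both phases of DGPG.** A projection lemma with a few-line proof replaces the imported discounted theorem and the separate local analysis. It removes the number of actions from the discounted constant and makes the dependence on smoothness linear instead of quadratic (Theorem 1).
- **Linear convergence without Blackwell optimality.** The factor that converts discounted error into average-reward error becomes $2$ (Lemma 5 and Theorem 2).

### 1.1 Related work

**Policy optimization.** Liu et al. (2025) bound the statewise improvement of projected policy gradient by analyzing the support of the simplex projection and computing the improvement exactly. Their constant $2+5A$, where $A$ is the number of actions, also appears in Hu et al. (2026). We obtain the constant $4$ from the optimality condition for projections. That condition is a standard tool, and the source paper uses it for its average-reward steps. We keep Liu et al.'s passage from statewise improvement to a recursion for the reciprocal gap, and the source paper's two-stage plan and epoch count. The mirror-ascent potential in Appendix C.3 is that of Xiao (2022), reproved for completeness.

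**Determinants and policy mixtures.** State-action frequencies are classically mixtures of those of deterministic policies (Derman, 1970). Attia & Oliu-Barton (2019, Lemma 3.2) use the determinant expansion behind our Lemma 2 for discounted games. Related formulas appear in Ortner (2006) and Müller & Montúfar (2022). We apply the expansion after a rank-one correction, as in Kemeny (1981), so that it remains valid at discount one. The performance-difference and gradient identities are also standard (Kakade & Langford, 2002; Sutton et al., 2000). What we add is the use of the mixture in Lemmas 3 and 5.

**Discount thresholds.** Grand-Clément & Petrik (2023) bound the Blackwell threshold through separation of polynomial roots. Boone (2023) shows that comparing gain gaps with bias spans already makes discounted-optimal deterministic policies average-optimal. Bounding gain gaps through denominators is familiar from Zwick & Paterson (1996). We use both ideas for deterministic policies and extend the comparison to the gap of every randomized policy.

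**Organization.** Section 2 states the structural lemmas. Sections 3 and 4 state the guarantees for DGPG and BPMA. Appendices A and B contain the entire proof of Theorem 1, and Appendix C adds what is needed for Theorem 2.

## 2 Setting and regularity

Consider a Markov decision process with $S$ states, $A$ actions, transition rows $\mathbf P_{s,a}$ and rewards $r(s,a)\in[0,1]$. Let $\Pi\subset\mathbb R^{SA}$ be the set of stationary randomized policies and $\Sigma\subset\Pi$ the deterministic ones. A policy $\pi$ has action distributions $\pi_s=\pi(\cdot\mid s)$, transition matrix $\mathbf P_\pi$ and reward vector $\mathbf r_\pi$. Put $\boldsymbol\mu=\mathbf 1/S$. Projections and unmarked norms are Euclidean, and $\|\cdot\|_\infty$ on matrices is the induced norm.

**Assumption 1 (All-policy unichain).** *Each $\mathbf P_\pi$, $\pi\in\Pi$, has a single recurrent class. Transient states are allowed.*

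This assumption is in force throughout.

**Objectives and gaps.** For $0\le\gamma<1$, let $\mathbf d^\pi_\gamma=(1-\gamma)(\mathbf I-\gamma\mathbf P_\pi^\top)^{-1}\boldsymbol\mu$, and let $\mathbf d^\pi_1$ be the stationary distribution. For every $\gamma\in[0,1]$, this probability vector satisfies

$$\mathbf d^\pi_\gamma=(1-\gamma)\boldsymbol\mu+\gamma\mathbf P_\pi^\top\mathbf d^\pi_\gamma,\qquad d^\pi_\gamma(s)\ge\frac{1-\gamma}{S}.\tag{1}$$

Define $J_\gamma(\pi)=(\mathbf d^\pi_\gamma)^\top\mathbf r_\pi$ and $\Delta_\gamma(\pi)=\max_\Pi J_\gamma-J_\gamma(\pi)$. Both take values in $[0,1]$. The average reward is $J_{\rm av}=J_1$, with gap $\Delta_{\rm av}=\Delta_1$.

**One matrix for both objectives.** Set

$$\mathbf B^\pi_\gamma=\mathbf I-\gamma\mathbf P_\pi+\gamma\mathbf 1\boldsymbol\mu^\top,\qquad Z_\gamma(\pi)=\det\mathbf B^\pi_\gamma.\tag{2}$$

The next lemma shows that this matrix is invertible, so we may define

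$$\mathbf h^\pi_\gamma=(\mathbf B^\pi_\gamma)^{-1}\mathbf r_\pi,\qquad Q^\pi_s(a)=r(s,a)+\gamma\mathbf P_{s,a}\mathbf h^\pi_\gamma .$$

The discount in $Q^\pi_s$ will be clear from context. For $\gamma<1$, the vector $\mathbf h^\pi_\gamma$ differs from the value $\mathbf V^\pi_\gamma=(\mathbf I-\gamma\mathbf P_\pi)^{-1}\mathbf r_\pi$ by a multiple of $\mathbf 1$. Hence $Q^\pi$ is the usual action value up to an additive constant.

**Lemma 1 (Common representation).** *For $\gamma\in[0,1]$ and $\pi,\pi'\in\Pi$, we have $Z_\gamma(\pi)>0$ and*

$$(\mathbf d^\pi_\gamma)^\top=\boldsymbol\mu^\top(\mathbf B^\pi_\gamma)^{-1},\qquad J_\gamma(\pi)=\boldsymbol\mu^\top\mathbf h^\pi_\gamma,\tag{3}$$

$$J_\gamma(\pi')-J_\gamma(\pi)=\sum_s d^{\pi'}_\gamma(s)\langle Q^\pi_s,\pi'_s-\pi_s\rangle,\tag{4}$$

$$\langle\nabla J_\gamma(\pi),\pi'-\pi\rangle=\sum_s d^{\pi}_\gamma(s)\langle Q^\pi_s,\pi'_s-\pi_s\rangle.\tag{5}$$

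Formula (3) extends $J_\gamma$ smoothly to a neighborhood of $\Pi$. A projected step depends on the gradient only through the products in (5), so all smooth extensions give the same algorithm.

**Lemma 2 (Deterministic mixture).** *For $\gamma\in[0,1]$ and $\pi\in\Pi$, the weights*

$$w^\pi_\gamma(\sigma)=\frac{Z_\gamma(\sigma)}{Z_\gamma(\pi)}\prod_s\pi(\sigma(s)\mid s),\qquad\sigma\in\Sigma,\tag{6}$$

*form a probability distribution, and*

$$\mathbf d^\pi_\gamma=\sum_\sigma w^\pi_\gamma(\sigma)\mathbf d^\sigma_\gamma,\qquad\Delta_\gamma(\pi)=\sum_\sigma w^\pi_\gamma(\sigma)\Delta_\gamma(\sigma).$$

In particular, each $J_\gamma$ has a deterministic maximizer. Let $\delta$ be the smallest positive value of $\Delta_{\rm av}$ on $\Sigma$, with $\delta=1$ if there is none.

**Regularity constants.** Write $\mathcal F(\pi)=\max_{\pi'\in\Pi}\langle\nabla J_{\rm av}(\pi),\pi'-\pi\rangle$. Call $H\ge0$, $L>0$ and $\varepsilon_{\rm loc}\in(0,1]$ *admissible* if the following hold.

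- **(R1)** $|J_\gamma-J_{\rm av}|\le H(1-\gamma)$ on $\Pi$ for all $\gamma\in(0,1)$.
- **(R2)** $J_{\rm av}(y)-J_{\rm av}(x)\ge\langle\nabla J_{\rm av}(x),y-x\rangle-\frac L2\|y-x\|^2$ for all $x,y\in\Pi$.
- **(R3)** $\Delta_{\rm av}\le2\mathcal F$ on $\Pi_{\rm loc}=\{\pi\in\Pi:\Delta_{\rm av}(\pi)\le\varepsilon_{\rm loc}\}$.

Any Lipschitz constant of $\nabla J_{\rm av}$ satisfies (R2). Every choice of $(H,L_{\rm av},\varepsilon_{\rm loc})$ allowed in the source paper is therefore admissible.

**Lemma 3 (Regularity).** *Admissible constants exist. One may take $\varepsilon_{\rm loc}=\delta/2$, because every $\pi\in\Pi$ satisfies*

$$\mathcal F(\pi)\ge\Big(1-\frac{\Delta_{\rm av}(\pi)}{\delta}\Big)\Delta_{\rm av}(\pi).\tag{7}$$

Appendix A proves the three lemmas.

## 3 Discount-Guided Policy Gradient

### 3.1 Updates and epoch schedule

DGPG takes an initial policy $\widehat\pi\in\Pi$ and a step size $\eta>0$. Epoch $m=1,2,\dots$ uses $D_m=2^{m+3}$, $A_m=mD_m$ and $\gamma_m=1-2^{-m/2}$, and runs as follows.

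1. Starting at $q=\widehat\pi$, make $D_m$ discounted updates
$$q\leftarrow\mathrm{Proj}_\Pi\Big(q+\frac{\eta}{1-\gamma_m}\nabla J_{\gamma_m}(q)\Big).\tag{8}$$
2. As part of the last of these updates, set $\widehat\pi\leftarrow q$ if $J_{\rm av}(q)\ge J_{\rm av}(\widehat\pi)$.
3. Make $A_m$ average-reward updates. Each replaces $x=\widehat\pi$ by $y=\mathrm{Proj}_\Pi(x+\alpha\nabla J_{\rm av}(x))$, using the first $\alpha\in\{1,\frac12,\frac14,\dots\}$ for which
$$J_{\rm av}(y)-J_{\rm av}(x)\ge\frac{\|y-x\|^2}{2\alpha}.\tag{9}$$

The output $\widehat\pi_n$ is the value of $\widehat\pi$ after $n$ updates, counting both kinds. The following estimate covers both.

**Lemma 4 (Gain of a projected step).** *Let $X$ be a compact convex set with squared diameter at most $\rho$. For $x\in X$, a vector $g$ and $t>0$, put $y=\mathrm{Proj}_X(x+tg)$ and $f=\langle g,y-x\rangle$. Then $f\ge\|y-x\|^2/t$. If $b\in[0,1]$ and $\langle g,z-x\rangle\ge b$ for some $z\in X$, then also*

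$$f\ge\frac{b^2}{1+2\rho/t}.$$

The proof is in Appendix B.1.

### 3.2 Convergence guarantee

Fix admissible constants and any $C\ge S(1+4S/\eta)$. Define

$$m_\eta=\max\Big\{1,\Big\lceil2\log_2\frac{2H+C/8}{\varepsilon_{\rm loc}}\Big\rceil\Big\},\qquad n_\eta=m_\eta2^{m_\eta+3},\qquad\Lambda=L+\max\{1,2L\}.\tag{10}$$

**Theorem 1 (Anytime convergence).** *For every initial policy and every $\eta>0$, DGPG is well defined, $J_{\rm av}(\widehat\pi_n)$ is nondecreasing, and $\widehat\pi_n\in\Pi_{\rm loc}$ for all $n\ge n_\eta$. Its gaps satisfy*

$$\Delta_{\rm av}(\widehat\pi_n)\le\min\Big\{1,\frac{2\max\{n_\eta,60S\Lambda\}}{n}\Big\},\qquad n\ge1,\tag{11}$$

$$\Delta_{\rm av}(\widehat\pi_n)\le\frac{60S\Lambda}{n-n_\eta+3},\qquad n\ge n_\eta.\tag{12}$$

The proof is in Appendix B.2.

**Interpretation.** The choice $C=S(1+S(2+5A)/\eta)$ makes $n_\eta$ exactly the index in the source paper. Its Theorem 1 asserts (11) and (12) with $192S\Lambda^2$ in place of $60S\Lambda$, and so follows because $\Lambda\ge1$. Choosing the smallest allowed $C$ and $\varepsilon_{\rm loc}=\delta/2$ instead gives $n_\eta=\widetilde O\big((H+S+S^2/\eta)^2/\delta^2\big)$.

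## 4 Global linear convergence at a fixed discount

**Assumption 2 (Rational model).** *All transition probabilities and rewards are integer multiples of $1/N$ for some integer $N\ge1$.*

Put $R=N\max_{s,a}r(s,a)$. All gaps vanish if $R=0$, so we take $R\ge1$. The source paper prescribes the discount

$$\bar\gamma=1-\frac{1}{2\nu^{\nu/2+2}(L_M+1)^\nu},\qquad\nu=2S-1,\qquad L_M=2SR(2N)^{2S}.\tag{13}$$

### 4.1 Blackwell Policy Mirror Ascent

Take $\eta_0>0$ and a policy $\pi_0$ with $p_{\min}=\min_{s,a}\pi_0(a\mid s)>0$. Mirror ascent at discount $\gamma$ iterates

$$\pi_{k+1}(a\mid s)\propto\pi_k(a\mid s)\exp\big(\eta_kQ^{\pi_k}_s(a)\big),\qquad\eta_k=\eta_0\gamma^{-k}.\tag{14}$$

Additive constants in $Q$ cancel on normalization. BPMA is the case $\gamma=\bar\gamma$.

### 4.2 Convergence guarantee

Let $\kappa=1+\max_{\sigma\in\Sigma}\|(\mathbf B^\sigma_1)^{-1}\|_\infty$. The only property we need of the discount is

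$$(1-\gamma)\kappa\le\frac{\delta}{8S}.\tag{15}$$

**Lemma 5 (Comparison of gaps).** *If $\gamma\in(0,1)$ satisfies (15), then $\Delta_{\rm av}\le2\Delta_\gamma$ on $\Pi$. Under Assumption 2, $\bar\gamma$ satisfies (15).*

**Theorem 2 (Global linear convergence).** *Let $\gamma\in(0,1)$ satisfy (15); in particular, one may take $\gamma=\bar\gamma$ under Assumption 2. For all $k\ge0$, the iterates (14) obey*

$$\Delta_{\rm av}(\pi_k)\le2\Big(1+\frac{(1-\gamma)\log(1/p_{\min})}{\eta_0\gamma}\Big)\Big(1-\frac{1-\gamma}{S}\Big)^k.\tag{16}$$

Appendix C proves both statements.

**Interpretation.** Theorem 2 of the source paper is (16) at $\bar\gamma$ with the leading $2$ replaced by

$$K=\frac{2L_JS}{(1-\bar\gamma)\zeta}.$$

Here $L_J=\max_\Pi\|\nabla J_{\rm av}\|_\infty$, and $\zeta$ is the smallest positive Bellman loss $V^\star_{\bar\gamma}(s)-r(s,a)-\bar\gamma\mathbf P_{s,a}\mathbf V^\star_{\bar\gamma}$, where $\mathbf V^\star_{\bar\gamma}$ is the optimal value. That theorem also asserts a zero gap when no loss is positive. Appendix C.4 recovers this case and shows that $K\ge2$ unless $\Delta_{\rm av}$ vanishes identically, so the original statement follows.

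## 5 Conclusion

Both convergence theorems rest on a determinant identity and a one-step estimate for the update in question. The resulting proofs need neither the explicit form of the simplex projection nor Blackwell optimality, and rational data serve only to certify (15). Like the original results, they concern exact evaluation, and the contraction factor for BPMA remains very close to one.

## A Proofs for setting and regularity

### A.1 Proof of Lemma 1

We drop the indices $\gamma,\pi$ and use primes for objects belonging to $\pi'$.

Suppose $\mathbf v^\top\mathbf B=0$. Since $\mathbf B\mathbf 1=\mathbf 1$, we get $\mathbf v^\top\mathbf 1=0$, and hence $\mathbf v^\top=\gamma\mathbf v^\top\mathbf P$. For $\gamma<1$ this forces $\mathbf v=0$. For $\gamma=1$, Assumption 1 makes $\mathbf v$ a multiple of the stationary distribution, and $\mathbf v^\top\mathbf 1=0$ again forces $\mathbf v=0$. Thus $Z$ never vanishes. It equals one at $\gamma=0$, so it is positive by continuity.

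Equation (1) gives $\mathbf d^\top\mathbf B=\boldsymbol\mu^\top$, which proves (3). Then (4) is the identity

$$J'-J=\mathbf d'^\top(\mathbf r'-\mathbf B'\mathbf h)=\mathbf d'^\top\big(\mathbf r'-\mathbf r+\gamma(\mathbf P'-\mathbf P)\mathbf h\big).$$

For (5), apply (4) with $\pi+\theta(\pi'-\pi)$ in place of $\pi'$, divide by $\theta$ and let $\theta\downarrow0$. The occupancy is continuous by (3). ∎

### A.2 Proof of Lemma 2

By Cramer's rule, $Zd(s)$ is the determinant of $\mathbf B$ with row $s$ replaced by $\boldsymbol\mu^\top$, and $Zh(s)$ is the determinant of $\mathbf B$ with column $s$ replaced by $\mathbf r$. In these matrices and in $\mathbf B$, each row $i$ is an affine function of $\pi_i$ alone. So $Z$, $Z\mathbf d$ and $ZJ=\boldsymbol\mu^\top Z\mathbf h$ are affine in each $\pi_i$ separately. Expanding one state at a time, any such function $\phi$ satisfies

$$\phi(\pi)=\sum_{\sigma\in\Sigma}\phi(\sigma)\prod_s\pi(\sigma(s)\mid s).\tag{17}$$

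Apply this to the three functions and divide by $Z(\pi)$. ∎

### A.3 Proof of Lemma 3

By Lemma 1, $J_\gamma(\pi)$ is a rational function of $(\gamma,\pi)$ with no pole on the compact convex set $[0,1]\times\Pi$. A bound on its $\gamma$-derivative gives (R1), and a bound on its Hessian gives (R2).

Now take $\gamma=1$ and put $u_s=\max_aQ^\pi_s(a)-\langle Q^\pi_s,\pi_s\rangle\ge0$. By (5) and Lemma 2,

$$\mathcal F(\pi)=\sum_sd^\pi_1(s)u_s=\sum_\sigma w^\pi_1(\sigma)\sum_sd^\sigma_1(s)u_s.$$

Each inner sum is nonnegative, and by (4) it is at least $\Delta_{\rm av}(\pi)$ when $\sigma$ is optimal. Since $\sum_\sigma w^\pi_1(\sigma)\Delta_{\rm av}(\sigma)=\Delta_{\rm av}(\pi)$, the suboptimal $\sigma$ have total weight at most $\Delta_{\rm av}(\pi)/\delta$. This proves (7), and hence (R3) with $\varepsilon_{\rm loc}=\delta/2$. ∎

## B Proofs for anytime convergence

### B.1 Proof of Lemma 4

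The projection satisfies $t\langle g,v-y\rangle\le\langle y-x,v-y\rangle$ for all $v\in X$. Taking $v=x$ gives $\|y-x\|^2\le tf$.

The second claim is clear if $f\ge b$. Otherwise, taking $v=z$ gives

$$0<t(b-f)\le\sqrt\rho\,\|y-x\|\le\min\{\rho,\sqrt{\rho tf}\}.$$

Therefore $b^2=bf+f(b-f)+(b-f)^2\le f+\rho f/t+\rho f/t$. ∎

### B.2 Proof of Theorem 1

We track reciprocal gaps, with $1/0=\infty$. For $c>0$,

$$0\le a'\le a-\frac{a^2}{c}\quad\Longrightarrow\quad\frac1{a'}\ge\frac1a+\frac1c,\tag{18}$$

because $1/a'-1/a\ge(a-a')/a^2$ when $0<a'\le a$.

**A discounted update.** Let $q\mapsto q^+$ be the step (8) at discount $\gamma$. By (5), each $q^+_s$ is the projection of $q_s+t_sQ^q_s$ onto the action simplex, where $t_s=\eta d^q_\gamma(s)/(1-\gamma)\ge\eta/S$. By Lemma 4, all the gains $f_s=\langle Q^q_s,q^+_s-q_s\rangle$ are nonnegative.

Let $\pi^\star$ maximize $J_\gamma$. By (4), some state $s$ has $\langle Q^q_s,\pi^\star_s-q_s\rangle\ge\Delta_\gamma(q)$. Apply Lemma 4 at that state with $\rho=2$ and $b=\Delta_\gamma(q)$. Together with (4) and (1), this gives

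$$J_\gamma(q^+)-J_\gamma(q)\ge\frac{1-\gamma}{S}f_s\ge\frac{(1-\gamma)\Delta_\gamma(q)^2}{S(1+4S/\eta)}\ge\frac{1-\gamma}{C}\Delta_\gamma(q)^2.\tag{19}$$

**An average-reward update.** For a trial step $x\mapsto y$ of size $\alpha$, put $G=J_{\rm av}(y)-J_{\rm av}(x)$ and $f=\langle\nabla J_{\rm av}(x),y-x\rangle$. Lemma 4 and (R2) give

$$\frac{\|y-x\|^2}{\alpha}\le f\le G+\frac L2\|y-x\|^2.$$

Hence every $\alpha\le1/L$ passes (9), and backtracking stops with $1\le1/\alpha\le\max\{1,2L\}$. The algorithm is thus well defined, and its two acceptance tests make $J_{\rm av}(\widehat\pi_n)$ nondecreasing.

For the accepted step, the same display and (9) give $f\le(1+\alpha L)G$. If $x\in\Pi_{\rm loc}$, then (R3) lets us apply Lemma 4 on $\Pi$ with $\rho=2S$ and $b=\Delta_{\rm av}(x)/2$. Therefore

$$\Delta_{\rm av}(x)^2\le4\Big(1+\frac{4S}{\alpha}\Big)(1+\alpha L)G\le20S\Big(\frac1\alpha+L\Big)G\le20S\Lambda\,G.\tag{20}$$

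**Reaching $\Pi_{\rm loc}$.** By (18) and (19), each discounted update in epoch $m$ raises $1/\Delta_{\gamma_m}(q)$ by at least $(1-\gamma_m)/C$. With (R1), the final candidate therefore satisfies

$$\Delta_{\rm av}(q)\le\frac{C}{(1-\gamma_m)D_m}+2H(1-\gamma_m)=\Big(2H+\frac C8\Big)2^{-m/2}.$$

For $m=m_\eta$ this is at most $\varepsilon_{\rm loc}$. The candidate of epoch $m$ is tested at update $\sum_{j<m}(D_j+A_j)+D_m=m2^{m+3}$. Hence $\widehat\pi_n\in\Pi_{\rm loc}$ for all $n\ge n_\eta$.

**Counting updates.** After update $n_\eta$, the run consists of blocks of $A_j$ average-reward updates followed by $D_{j+1}\le2A_j$ discounted ones. So at least a third of the next $n-n_\eta$ updates are average-reward updates. By (18) and (20), each raises $1/\Delta_{\rm av}(\widehat\pi)$ by at least $1/(20S\Lambda)$, and no update lowers it. Thus

$$\frac1{\Delta_{\rm av}(\widehat\pi_n)}\ge1+\frac{n-n_\eta}{60S\Lambda}\ge\frac{n-n_\eta+3}{60S\Lambda},$$

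which is (12). Bound (11) follows from (12) when $n\ge2n_\eta$ and from $\Delta_{\rm av}\le1$ otherwise. ∎

## C Proofs for global linear convergence

### C.1 Comparison of gaps

We prove the first claim of Lemma 5. Put $\xi=(1-\gamma)\kappa\le\delta/(8S)$. For $\sigma\in\Sigma$, definition (2) gives

$$\mathbf B^\sigma_\gamma=(\mathbf I+\mathbf E)\mathbf B^\sigma_1,\qquad\mathbf E=(1-\gamma)\big((\mathbf B^\sigma_1)^{-1}-\mathbf I\big),\qquad\|\mathbf E\|_\infty\le\xi.\tag{21}$$

**Deterministic gaps.** By (3), $(\mathbf d^\sigma_1)^\top=(\mathbf d^\sigma_\gamma)^\top(\mathbf I+\mathbf E)$, so $|J_{\rm av}(\sigma)-J_\gamma(\sigma)|\le\xi\le\delta/8$. Both objectives attain their maxima on $\Sigma$, so $\Delta_\gamma(\sigma)\ge\Delta_{\rm av}(\sigma)-\delta/4$. Since $\Delta_{\rm av}(\sigma)$ is zero or at least $\delta$, it follows that $\Delta_\gamma(\sigma)\ge\frac34\Delta_{\rm av}(\sigma)$.

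**Weights.** The eigenvalues of $\mathbf E$ have modulus at most $\xi$, and both determinants $Z_1,Z_\gamma$ are positive. Hence $(1-\xi)^SZ_1\le Z_\gamma\le(1+\xi)^SZ_1$ on $\Sigma$, and by (17) on all of $\Pi$. Formula (6) now gives

$$w^\pi_\gamma\ge\Big(\frac{1-\xi}{1+\xi}\Big)^Sw^\pi_1\ge(1-2S\xi)\,w^\pi_1\ge\tfrac34w^\pi_1.$$

Multiply the two estimates and sum over $\sigma$. Lemma 2 yields $\Delta_\gamma(\pi)\ge\frac9{16}\Delta_{\rm av}(\pi)\ge\frac12\Delta_{\rm av}(\pi)$. ∎

### C.2 The prescribed discount

We prove the second claim of Lemma 5. If $S=1$, then $\kappa=2$, $\delta\ge1/N$ and $1-\bar\gamma\le1/(16N^2)$, so (15) holds.

Let $S\ge2$, $T=(2NS)^S$ and $\sigma\in\Sigma$. Each row of $\mathbf B^\sigma_1$ is $\boldsymbol\mu^\top$ plus a difference of probability vectors. These two parts are orthogonal, so the row has length at most $2$. By Hadamard's inequality, the integer matrix $\mathbf M=NS\,\mathbf B^\sigma_1$ has $1\le\det\mathbf M\le T$ and cofactors of modulus at most $T/(2NS)$. Moreover,

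$$(\mathbf B^\sigma_1)^{-1}=\frac{NS\operatorname{adj}\mathbf M}{\det\mathbf M},\qquad J_{\rm av}(\sigma)=\frac{\mathbf 1^\top(\operatorname{adj}\mathbf M)(N\mathbf r_\sigma)}{\det\mathbf M}.$$

The first formula gives $\kappa\le1+ST/2\le ST$. The second shows that each $J_{\rm av}(\sigma)$ is a fraction with denominator at most $T$, so $\delta\ge T^{-2}$.

Finally, $(2N)^S\ge2NS$ gives $L_M\ge2S(2NS)^2$. Since $\nu\ge3$ and $2\nu\ge3S$,

$$\frac1{1-\bar\gamma}\ge L_M^\nu\ge(2S)^3T^3\ge\frac{8S\kappa}{\delta}.\qquad∎$$

### C.3 Proof of Theorem 2

We follow the potential argument of Xiao (2022). Let $\sigma\in\Sigma$ maximize $J_\gamma$, and put

$$\lambda=\frac{1-\gamma}{S},\qquad a_k=\Delta_\gamma(\pi_k),\qquad U_k=-\sum_sd^\sigma_\gamma(s)\log\pi_k(\sigma(s)\mid s)\ge0.$$

Fix $k$ and write $Q_s=Q^{\pi_k}_s$. By (14), there are numbers $c_s$ with

$$\log\frac{\pi_{k+1}(a\mid s)}{\pi_k(a\mid s)}=\eta_k\big(Q_s(a)-c_s\big).$$

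Average this identity under $\pi_{k,s}$ and under $\pi_{k+1,s}$. Nonnegativity of relative entropy gives $\langle Q_s,\pi_{k,s}\rangle\le c_s\le\langle Q_s,\pi_{k+1,s}\rangle$. Thus $f_s=\langle Q_s,\pi_{k+1,s}-\pi_{k,s}\rangle$ is nonnegative, and

$$\langle Q_s,\sigma_s-\pi_{k,s}\rangle\le f_s+\frac1{\eta_k}\log\frac{\pi_{k+1}(\sigma(s)\mid s)}{\pi_k(\sigma(s)\mid s)}.$$

Average over $s$ under $\mathbf d^\sigma_\gamma$. Using (4) in both steps and (1) in the second,

$$a_k\le\sum_sf_s+\frac{U_k-U_{k+1}}{\eta_k}\le\frac{a_k-a_{k+1}}{\lambda}+\frac{U_k-U_{k+1}}{\eta_k}.$$

Let $\Phi_k=a_k+\lambda U_k/(\gamma\eta_k)$. Since $\gamma\eta_{k+1}=\eta_k$ and $\gamma\le1-\lambda$, rearranging gives

$$\Phi_{k+1}\le(1-\lambda)a_k+\frac{\lambda U_k}{\eta_k}\le(1-\lambda)\Phi_k.$$

By Lemma 5, $\Delta_{\rm av}(\pi_k)\le2a_k\le2(1-\lambda)^k\Phi_0$. The bounds $a_0\le1$, $U_0\le\log(1/p_{\min})$ and $\lambda\le1-\gamma$ now give (16). ∎

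### C.4 Recovering the original constant

Take $\gamma=\bar\gamma$ and a deterministic discounted-optimal policy $\sigma$. The Bellman losses equal $Q^\sigma_s(\sigma(s))-Q^\sigma_s(a)$. If they all vanish, then $\Delta_\gamma\equiv0$ by (4), so $\Delta_{\rm av}\equiv0$ by Lemma 5. Whenever $\Delta_{\rm av}\equiv0$, the original statement holds trivially.

Otherwise $\delta\le2SL_J$, because $\Pi$ has $\ell_1$-diameter at most $2S$. By (21),

$$\|\mathbf h^\sigma_\gamma\|_\infty\le\frac{\kappa-1}{1-\xi}\le\frac87(\kappa-1),\qquad\text{so}\qquad\zeta\le1+2\|\mathbf h^\sigma_\gamma\|_\infty\le3\kappa.$$

Hence $K\ge\delta/(3\xi)\ge8/3>2$, and (16) implies the bound in the source paper. ∎
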